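# Central Limit Theory for the Maximum Likelihood Estimator of a Separable Covariance Matrix from a Fixed Number of Gaussian Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $N$ independent centered Gaussian $p\times q$ matrices with unknown row covariance $\Sigma_1$ and unknown column covariance $\Sigma_2$. The number $N$ is fixed, $p/q\to\gamma$, and $N$ exceeds $\gamma+\gamma^{-1}$, the threshold for existence of the maximum likelihood estimator. Three square matrices suffice. We solve the large-dimensional limit of the likelihood equations by an explicit series, and show that the standardized estimator agrees with the corresponding series of Gaussian matrices up to a Frobenius error $p^{-1/2+\varepsilon}$. This gives its limiting spectral distribution, the absence of outliers, and a central limit theorem for smooth linear spectral statistics. We apply the results to the likelihood ratio test of $\Sigma_1\propto I$ with $\Sigma_2$ unrestricted. We obtain a normal limit with explicit variance, and the power against local alternatives of vanishing spectral norm. The central limit theorems are centered at medians which involve no unknown parameters, and which we evaluate up to $O(p^\varepsilon)$.

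**Keywords:** random matrix theory, matrix-variate model, flip-flop estimator, operator scaling, likelihood ratio test.

## 1 Introduction

Much of large-dimensional multivariate analysis rests on two facts about a sample covariance matrix $S$ of size $p$. Its empirical spectral distribution (ESD) converges to the Marchenko–Pastur law, and its linear spectral statistics (LSS)
$$\operatorname{tr}f(S)=\sum_{j=1}^p f(\lambda_j(S))$$
obey a central limit theorem (CLT) without normalization (Bai & Silverstein 2004).

For data correlated across both rows and columns, the corresponding theory concerns the separable matrix $A^{1/2}XBX^\top A^{1/2}$. Bai, Li & Pan (2019) prove the CLT for proportional dimensions, and Yu, Xie & Zhou (2021) treat a vanishing dimension ratio. Recent extensions include Ren et al. (2026) and Hazarika & Paul (2026).

Yu, Xie & Zhou use their theorem to test whether the rows of observations
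$$Y_t=\Sigma_1^{1/2}Z_t\Sigma_2^{1/2},\qquad t=1,\dots,N,\tag{1.1}$$
are uncorrelated. The centering and scale of their statistic depend on the spectrum of $\Sigma_2$, which they have to model or estimate. Touloumis et al. (2021) allow an unknown $\Sigma_2$ under growth conditions. With one observation, Hoff (2016) shows that an arbitrary $\Sigma_2$ can leave no useful invariant test.

Both factors can be treated as unknown by using the maximum likelihood estimator (MLE). It solves the flip-flop equations (Dutilleul 1999)
$$\hat\Sigma_1=\frac1{Nq}\sum_tY_t\hat\Sigma_2^{-1}Y_t^\top,\qquad \hat\Sigma_2=\frac1{Np}\sum_tY_t^\top\hat\Sigma_1^{-1}Y_t.\tag{1.2}$$
Following Drton et al. (2021), Derksen & Makam (2021) show that $\hat\Sigma_1\otimes\hat\Sigma_2$ almost surely exists and is unique if $Npq>p^2+q^2$. Under the reverse inequality the likelihood is unbounded, apart from exceptional dimensions. Franks et al. (2021) give error bounds when $N$ is sufficiently far above this threshold. McCormack & Hoff (2023) study efficiency, and Sung & Hoff (2025) build tests of separability from the MLE. We know of no published limiting spectral distribution or CLT for the solution of (1.2) with $N$ fixed. The difficulty is that each factor is a sample covariance matrix whose weights depend strongly on the same data.

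We develop this theory for Gaussian data, fixed $N$, and $p/q\to\gamma$ with $N>\gamma+\gamma^{-1}$. First, we solve the limit of (1.2) explicitly (Theorem 2.3), and deduce an expansion of the MLE and its spectral law (Theorem 2.4). Second, we prove the CLT for its smooth LSS (Theorem 2.5). Third, we find the null limit and the local power of the likelihood ratio test, with no condition on $\Sigma_2$ (Theorems 3.1 and 3.2). The CLTs are centered at parameter-free medians. We do not evaluate the constant-order term of these medians.

Several earlier ideas enter. The maximized likelihood is a function of the capacity of Gurvits (2004), which Mai & Speicher (2024) express as a Fuglede–Kadison determinant with semicircular coefficients. Our series is suggested by replacing those coefficients with a rectangular version of the free sphere. For $\gamma=1$, its moments come from the integration formula of Banica & Collins (2007), and the measures $\rho$ below reduce to the law computed by Banica, Collins & Zinn-Justin (2009). Passing from an approximate to an exact solution through a spectral gap follows Kwok et al. (2021) and Franks et al. (2021). Our gap estimate is a quantitative form of a dimension count for quiver representations; see Reineke (2024). The absence of outliers for fixed polynomials in Gaussian matrices goes back to Haagerup & Thorbjørnsen (2005). We give a direct argument that allows growing degree.

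Section 2 states the main results, Section 3 treats testing, and Section 4 discusses open questions. The supplementary material contains all proofs.

We write $\|\cdot\|$ for the operator norm, or the Euclidean norm of a tensor, and $\|\cdot\|_F$ for the Frobenius norm. A word $w=t_1\cdots t_n$ has letters in $\{1,\dots,N\}$, length $|w|=n$ and reversal $\bar w$. Tensors in $V_n=(\mathbb R^N)^{\otimes n}$ are functions on words, and a word is identified with its indicator. Positive constants $c,C$ do not depend on $p$.

## 2 Main results

### 2.1 Model setup

**Condition 2.1.** Suppose that

1. the $p\times q$ matrices $Z_t$ in (1.1) have independent $\mathcal N(0,1)$ entries, and $\Sigma_1,\Sigma_2$ are arbitrary positive definite matrices;
2. $N$ is fixed and $\gamma_p:=p/q\to\gamma\in(0,\infty)$ as $p\to\infty$;
3. $\Delta:=N-\gamma-\gamma^{-1}>0$.

Define a scalar $\hat s$ and matrices $\hat R_\pm$ by
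$$(\Sigma_1^{1/2}\hat\Sigma_1^{-1}\Sigma_1^{1/2})\otimes(\Sigma_2^{1/2}\hat\Sigma_2^{-1}\Sigma_2^{1/2})=\hat s\,\hat R_+\otimes\hat R_-,\qquad \operatorname{tr}\hat R_+=p,\quad\operatorname{tr}\hat R_-=q.$$
By equivariance of (1.2), they depend only on the $Z_t$. We state the spectral results for $\hat R_+$. Those for $\hat R_-$ follow by exchanging $p$ and $q$.

### 2.2 Preliminary results

Put $\theta_\pm=\gamma^{\pm1/2}$. For a noncrossing pairing $\pi$ of $\{1,\dots,n\}$, let $\mathbf 1_\pi(w)$ be the indicator that paired letters of $w$ agree. These tensors are linearly independent for $N\ge2$ (see Banica & Collins 2007). Call their span $\mathrm{NC}_n$. For a sign $\epsilon$, define $T_n^\epsilon\in\mathrm{NC}_n$ by
$$\langle T_n^\epsilon,\mathbf 1_\pi\rangle=\prod_{\{i<j\}\in\pi}\theta_{(-1)^{i-1}\epsilon}\quad\text{for all }\pi.\tag{2.1}$$
Thus $T_0^\epsilon=1$, $T_2^\epsilon(st)=\theta_\epsilon 1_{s=t}/N$, and $T^\epsilon_n=0$ for odd $n$. We write $T^\epsilon(w)=T^\epsilon_{|w|}(w)$.

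Let $[0]=0$, $[1]=1$, $[k+1]=N[k]-[k-1]$, and set
$$g^\epsilon_{2k}=[k]\big(\theta_{-\epsilon}[k+1]-\theta_\epsilon[k]\big),\qquad g^\epsilon_{2k+1}=[k+1]\big(\theta_\epsilon[k+1]-\theta_{-\epsilon}[k]\big).$$
Let $J_{\epsilon\epsilon'}$ be the symmetric tridiagonal operator on $\ell^2\{0,1,\dots\}$ with zero diagonal and entries
$$(J_{\epsilon\epsilon'})_{m-1,m}=\left(\frac{g_m^\epsilon g_m^{\epsilon'}}{[m][m+1]}\right)^{1/2}.$$
Denote its spectral measure at the site $0$ by $\rho_{\epsilon\epsilon'}$.

**Lemma 2.2.** *If $\Delta>0$, then $g_m^\epsilon>0$ for $m\ge1$, and*
$$\langle T_n^\epsilon,T_n^{\epsilon'}\rangle=\int x^n\,d\rho_{\epsilon\epsilon'}(x),\qquad \sum_{n\ge0}\|T_n^\epsilon\|^2=\sum_{m\ge1}\frac{g_1^\epsilon}{g_m^\epsilon}.$$
*Moreover $\|J_{\epsilon\epsilon}\|<1$. Hence $\|T_n^\epsilon\|$ decays exponentially, locally uniformly in $\gamma$.*

The limit of the MLE belongs to the standard algebra of a rectangular circular family, which we describe in its Wick basis (see Guionnet et al. 2010). A *polynomial* is a finite sum of symbols $W_\epsilon(\xi)$, linear in $\xi\in V_n$. Such a symbol has degree $n$, initial sign $\epsilon$ and final sign $\delta=(-1)^n\epsilon$. A product vanishes unless the adjacent signs agree, and then
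$$W_\epsilon(\xi)W_\delta(\eta)=\sum_{k\ge0}\omega_k(\delta)\,W_\epsilon(\xi\frown_k\eta),\qquad(\xi\frown_k\eta)(ab)=\sum_{|v|=k}\xi(av)\eta(\bar vb).\tag{2.2}$$
Here $\omega_k(\delta)$ is $\theta_\delta$ for odd $k$ and $1$ for even $k$. The adjoint is $W_\epsilon(w)^*=W_\delta(\bar w)$.

Write $e_\epsilon=W_\epsilon(\emptyset)$ and $x_t=W_+(t)$. The trace $\tau$ is $\theta_\epsilon$ on $e_\epsilon$ and zero in positive degree. Different degrees are orthogonal for $\|a\|_2^2=\tau(aa^*)$, and $\|W_\epsilon(\xi)\|_2^2$ equals $\theta_\epsilon\|\xi\|^2$ in even degree and $\|\xi\|^2$ in odd degree.

Let $\mathcal A$ be the $C^*$-algebra generated by left multiplications on $L^2(\tau)$. Since $\|\xi\frown_k\eta\|\le\|\xi\|\|\eta\|$, formula (2.2) gives the Haagerup–Bożejko inequality (Bożejko 1999)
$$\|W_\epsilon(\xi)\|\le C(n+1)\|\xi\|.\tag{2.3}$$
The following series therefore converge in $\mathcal A$:
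$$P_\epsilon=\sum_{m\ge0}(-1)^mW_\epsilon(T^\epsilon_{2m}),\qquad \Xi_t=\theta_-\sum_{m\ge0}(-1)^m\sum_{|w|=2m+1}T^+(wt)W_+(w).\tag{2.4}$$

### 2.3 The limiting spectral distribution

**Theorem 2.3 (Solution of the likelihood equations).** *Let $\Delta>0$. Then $P_\epsilon$ is positive and invertible in $e_\epsilon\mathcal Ae_\epsilon$, with bounds locally uniform in $\gamma$. It satisfies $P_+x_tP_-=\Delta\,\Xi_t$ and*
$$\sum_tx_tP_-x_t^*=\Delta\theta_-P_+^{-1},\qquad\sum_tx_t^*P_+x_t=\Delta\theta_+P_-^{-1}.\tag{2.5}$$
*The law $F_\gamma$ of $P_+$ under the state $\theta_-\tau$ has mean one, and*
$$\int x^2dF_\gamma=\sum_{m\ge1}\frac{g_1^+}{g_m^+},\qquad\int x^{-1}dF_\gamma=\frac{N-\gamma^{-1}}{\Delta},$$
$$\int\log x\,dF_\gamma+\int\log x\,dF_{1/\gamma}=1+\log\Delta+\int\log x^2\,d\rho_{+-}.\tag{2.6}$$

To return to matrices, let $d=\sqrt{pq}$ and $X_t=Z_t/\sqrt d$. Let $\mathcal W$ be the linear map given by
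$$W_+(t_1\cdots t_n)\mapsto\ {:}X_{t_1}X_{t_2}^\top X_{t_3}\cdots{:}\,,\qquad W_-(t_1\cdots t_n)\mapsto\ {:}X_{t_1}^\top X_{t_2}X_{t_3}^\top\cdots{:}\,.$$
The colons denote entrywise projection on the $n$-th Wiener chaos. The images are regarded as blocks of a square matrix of size $p+q$. Put $K=\lceil\log^2d\rceil$. Let $P_\epsilon^K$ be the sum over $m\le K$ in (2.4), with $\gamma_p$ in place of $\gamma$, and set $\mathbf P_\epsilon=\mathcal W(P_\epsilon^K)$.

**Theorem 2.4 (Expansion and spectral law).** *Assume Condition 2.1, and fix $\varepsilon>0$ and $f\in C^\infty(0,\infty)$. With probability tending to one,*

1. *$\|\hat R_\pm-\mathbf P_\pm\|_F\le p^{-1/2+\varepsilon}$ and $\big|\hat s-Npq/(Npq-p^2-q^2)\big|\le p^{-1+\varepsilon}$;*
2. *$\big|\operatorname{tr}f(\hat R_+)-p\int f\,dF_{\gamma_p}\big|\le p^\varepsilon$;*
3. *every eigenvalue of $\hat R_+$ lies within $\varepsilon$ of the support of $F_{\gamma_p}$.*

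*In particular, the ESD of $\hat R_+$ converges to $F_\gamma$ in probability.*

For three square matrices, $\hat s\to3$. The $g_m^+$ are then the products $1,2,6,15,40,\dots$ of consecutive Fibonacci numbers, and $\int x^2dF_1\approx1.774$.

### 2.4 Linear spectral statistics

Set $y_t=\Delta^{-1/2}P_+^{1/2}x_tP_-^{1/2}$ and $\psi(a)=\sum_{s,t}y_sy_t^*\,a\,y_ty_s^*$. For smooth $f$ define
$$\phi_f=P_+f'(P_+)-P_+\int xf'(x)\,dF_\gamma,\qquad a_f=\theta_+\sum_{k\ge0}\psi^k(\phi_f),\qquad b_f=-\theta_-\sum_ty_t^*a_fy_t,$$
$$\xi_t(f)=-2\Delta^{-1/2}P_+^{1/2}(a_fy_t+y_tb_f)P_-^{1/2}.$$
Write $\xi_{t,n}(f)$ for the component of $\xi_t(f)$ of degree $n$.

**Theorem 2.5 (Linear spectral statistics).** *Assume Condition 2.1 and let $f_1,\dots,f_l\in C^\infty(0,\infty)$. The series defining $a_{f_j}$ converge geometrically in $L^2(\tau)$. The variables $\operatorname{tr}f_j(\hat R_+)$, centered at their medians, converge jointly to a centered Gaussian vector with covariances*
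$$\sum_{t=1}^N\sum_{n\ge0}\frac{\tau\big(\xi_{t,n}(f_j)\,\xi_{t,n}(f_k)^*\big)}{n+1}.$$

By Theorem 2.4, the medians equal $p\int f_j\,dF_{\gamma_p}+O(p^\varepsilon)$.

## 3 Applications to hypothesis testing

### 3.1 Testing statistic

Consider
$$H_0:\Sigma_1\propto I\qquad\text{against}\qquad H_1:\Sigma_1\not\propto I,$$
with $\Sigma_2$ unknown. The restricted MLE is $\tilde\Sigma_2=(Np)^{-1}\sum_tY_t^\top Y_t$. With $\Lambda$ the likelihood ratio, put
$$L=\frac{-2\log\Lambda}{N\sqrt{pq}}=\sqrt{\frac pq}\,\log\frac{\det\tilde\Sigma_2}{\det\hat\Sigma_2}-\sqrt{\frac qp}\,\log\det\hat\Sigma_1.$$
The null median $m_p$ of $L$ depends only on $(p,q,N)$.

**Theorem 3.1.** *Under Condition 2.1 and $H_0$, $L-m_p\xrightarrow{d}\mathcal N(0,v)$, where*
$$v=2\gamma\left\{\log\Big(1-\frac1{N\gamma}\Big)-\int\log(1-x^2)\,d\rho_{--}(x)\right\}>0.$$
*For every $\varepsilon>0$, $m_p=\sqrt{pq}\,\ell(\gamma_p)+O(p^\varepsilon)$, where*
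$$\ell(\gamma)=\int\log(Nx^2)\,d\rho_{+-}(x)-(N\gamma-1)\log\Big(1-\frac1{N\gamma}\Big).$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We reject $H_0$ when $L>m_p+z_\alpha\sqrt v$.

**Theorem 3.2.** *Assume Condition 2.1 and $\Sigma_1=I+H$, where $\operatorname{tr}H=0$, $\|H\|\to0$ and $\|H\|_F\to h_0<\infty$. The power converges to*
$$\Phi\left(\frac{h_0^2\{1-(N\gamma)^{-1}\}}{2\sqrt{\gamma v}}-z_\alpha\right).$$

A Frobenius distance of order one is also the minimax separation when $\Sigma_2$ is known (Cai & Ma 2013).

### 3.2 Computations

The variance is the geometrically convergent series
$$v=2\gamma\sum_{m\ge2}\frac{(J_{--}^{2m})_{00}-(N\gamma)^{-m}}{m}.\tag{3.1}$$
The median $m_p$ can be simulated from standard normal matrices.

If $N\to\infty$ in (3.1), the term $m=2$ dominates and $v\sim\gamma/N^2$. This corresponds to variance $p^2$ for $-2\log\Lambda$, as in Wilks' approximation. The shift in Theorem 3.2 becomes $Nh_0^2/(2\gamma)$, the value obtained by Cai & Ma for $Nq$ independent columns.

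## 4 Conclusions and discussions

For a fixed number of Gaussian observations strictly above the existence threshold, the MLE of a separable covariance has an explicit spectral limit and Gaussian LSS. Row correlation can then be tested with known local power and no model for the column covariance.

We leave two questions open. The first is a formula for the constant-order term of the centering. The second is the extension to non-Gaussian entries, for which the Wiener chaos calculations of Section D would have to be replaced.

# Supplementary material

## A Outline of the proof

Section B computes the inner products of the tensors $T_n^\epsilon$. Section C verifies (2.5) by induction on the degree. Section D shows that $\mathcal W$ is multiplicative up to an error that vanishes in the unnormalized Frobenius norm, so that $\mathbf P_\pm$ nearly solve (1.2). Section E proves a spectral gap and finds the exact solution nearby. Section F derives the CLT from the limit of the gradient, and Section G treats the test.

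In formulas for matrices, $\theta_\pm$ and $\Delta$ are evaluated at $\gamma_p$. In Sections D and E, so is the algebra $\mathcal A$.

## B Proof of Lemma 2.2

Define $\cap_i:V_n\to V_{n-2}$ by $(\cap_i\xi)(ab)=\sum_s\xi(assb)$, where $|a|=i-1$. Let $\cup_i$ be its adjoint. These maps preserve the spaces $\mathrm{NC}$, as do reversal and rotation. Pairing both sides with each $\mathbf 1_\pi$ and using (2.1), we get
$$\cap_iT_n^\epsilon=\theta_{(-1)^{i-1}\epsilon}T^\epsilon_{n-2},\qquad T^\epsilon(\bar w)=T^\epsilon(w),\qquad\theta_{-\epsilon}T^\epsilon(tw)=\theta_\epsilon T^{-\epsilon}(wt).\tag{B.1}$$

Let $Q>1$ solve $Q+Q^{-1}=N$, so that $[k]=(Q^k-Q^{-k})/(Q-Q^{-1})$. Since $[k+1]>Q[k]$ and $\gamma^{\pm1}<Q$, the $g_m^\epsilon$ are positive. The identities $[k+1]^2-[k]^2=[2k+1]$ and $[k+1]([k+2]-[k])=[2k+2]$ give
$$g_m^\epsilon+g_{m+1}^\epsilon=[m+1]\,\theta_{(-1)^m\epsilon}.\tag{B.2}$$

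Let $\Pi_m$ be the orthogonal projection of $V_m$ onto $\bigcap_{i<m}\ker\cap_i$. It acts on the first $m$ letters of longer tensors. Then $\Pi_0=\Pi_1=1$, and Wenzl (1987) gives
$$\Pi_{m+1}=\Pi_m-\frac{[m]}{[m+1]}\,\Pi_m\cup_m\cap_m\Pi_m.\tag{B.3}$$
We claim that
$$\cap_m\Pi_mT_n^\epsilon=\frac{g_m^\epsilon}{[m]}\,\Pi_{m-1}T^\epsilon_{n-2},\qquad1\le m<n.\tag{B.4}$$
For $m=1$ this is (B.1). For the induction, note that $\cap_{m+1}$ commutes with $\Pi_m$ and that $\cap_{m+1}\cup_m=1$. Hence
$$\cap_{m+1}\Pi_{m+1}T_n^\epsilon=\Big(\theta_{(-1)^m\epsilon}-\frac{g_m^\epsilon}{[m+1]}\Big)\Pi_mT_{n-2}^\epsilon,$$
and (B.2) proves the claim.

Put $A(m,n)=\langle T_n^\epsilon,\Pi_mT_n^{\epsilon'}\rangle$. By (B.3) and (B.4),
$$A(m,n)=A(m+1,n)+\frac{g_m^\epsilon g_m^{\epsilon'}}{[m][m+1]}A(m-1,n-2),\qquad1\le m<n.$$
Also $A(0,0)=1$, while $A(0,n)=A(1,n)$ and $A(n,n)=0$ for $n>0$. These are the recursion and boundary values for weighted nonnegative paths of $n-m$ steps from $m$ to $0$. Thus $A(0,n)=(J_{\epsilon\epsilon'}^n)_{00}$.

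Now take $\epsilon'=\epsilon$ and drop the sign. By (B.2), the entries of $J$ are
$$j_m=g_m\{(g_{m-1}+g_m)(g_m+g_{m+1})\}^{-1/2}.$$
So $J$ is the symmetrized transition matrix of the walk with conductance $g_m$ between $m-1$ and $m$. In particular $\|J\|\le1$, and $\sum_n(J^n)_{00}$ is the Green function $g_1\sum_m1/g_m$.

The explicit formulas show that $j_{2k}$ and $j_{2k+1}$ converge, and that their limits sum to $(\theta_++\theta_-)/\sqrt{N+2}$. This number is less than one, and it bounds the essential spectral radius. The spectrum is symmetric, so $\|J\|=1$ would make $1$ an eigenvalue. That is impossible, because harmonic functions of the walk are constant and $\sum g_m=\infty$. Finally, $J$ is norm continuous in $\gamma$. ∎

## C Proof of Theorem 2.3

### C.1 The equations

We compute the coefficient of $W_+(w)$, $|w|=2m+1$, in $P_+x_tP_-$. The letter $t$ is left uncontracted, or is contracted with the last letter from $P_+$, or with the first letter from $P_-$. In the last two cases $k\ge0$ further contractions follow. By (2.2), the coefficient is $(-1)^mD(wt)$, where
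$$D(wt)=\sum_{w=atb}T^+(a)T^-(b)-\sum_{w=ab}E_t(a,b),$$
$$E_t(a,b)=\sum_{k\ge0}(-1)^k\sum_{|v|=k}\Big\{\omega_{k+1}(+)\,T^+(avt)T^-(\bar vb)+\omega_{k+1}(-)\,T^+(av)T^-(t\bar vb)\Big\}.$$
These sums converge absolutely by Lemma 2.2 and the Cauchy–Schwarz inequality. Up to rotation, each term is a planar contraction of noncrossing tensors. Hence the restriction $D_n$ of $D$ to length $n$ lies in $\mathrm{NC}_n$. We prove that
$$D_n=\Delta\theta_-T_n^+\quad\text{for even }n\ge2.\tag{C.1}$$

For $n=2$, the relations (B.1) give
$$\sum_tE_t(\emptyset,t)=-\theta_-^2\sum_{k\text{ odd}}\|T^+_{k+1}\|^2+\theta_-^2\sum_{k\text{ even}}\|T_k^+\|^2=\gamma^{-1}.$$
In the same way, $\sum_tE_t(t,\emptyset)=\gamma$. Thus $\sum_tD(tt)=\Delta$, which proves (C.1) because $\mathrm{NC}_2$ is one-dimensional.

For the induction, fix words $a,b$ and let $\delta=(-1)^{|a|}$. We have
$$\theta_\delta E_t(a,b)+\sum_sE_t(as,sb)=T^+(at)T^-(b)+T^+(a)T^-(tb).\tag{C.2}$$
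Indeed, the first product in $E_t(a,b)$ vanishes unless $\delta=(-1)^{k+1}$, and then $\theta_\delta\omega_{k+1}(+)=\omega_k(+)$. The second vanishes unless $\delta=(-1)^k$, and then $\theta_\delta\omega_{k+1}(-)=\omega_k(-)$. On absorbing $s$ into $v$, the sum over $s$ cancels all terms of $\theta_\delta E_t(a,b)$ with $k\ge1$. The term $k=0$ is the right side of (C.2).

Now expand $\sum_sD(assbt)$. By (B.1), each term of $D(abt)$ occurs with the factor $\theta_\delta$. There are four further terms. Either $s$ can be the letter matched with $t$, which gives the right side of (C.2). The split between $a$ and $b$ occurs twice, and there is a new split between the two letters $s$. These give minus the left side of (C.2). Therefore
$$\sum_sD(assbt)=\theta_\delta D(abt).$$

By the induction hypothesis, $D_n-\Delta\theta_-T_n^+$ is annihilated by $\cap_i$ for $i\le n-2$. For $n\ge4$, every noncrossing pairing contains a pair $\{i,i+1\}$ with $i\le n-2$. The difference therefore lies in $\mathrm{NC}_n$ and is orthogonal to it. This proves (C.1), that is, $P_+x_tP_-=\Delta\Xi_t$.

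Another use of (2.2) and (B.1) gives
$$\sum_t\Xi_tx_t^*=\theta_-\sum_{m\ge0}(-1)^m\{W_+(T^+_{2m+2})+W_+(T_{2m}^+)\}=\theta_-e_+.$$
So $P_+\sum_tx_tP_-x_t^*=\Delta\theta_-e_+$. Both factors are self-adjoint, which proves invertibility and the first equation in (2.5). The second follows by exchanging signs. Uniform bounds on $P_\pm$ and their inverses follow from (2.3) and (2.5).

### C.2 Positivity

Consider the $*$-algebra generated by complementary projections $e'_\pm$ and elements $u_t=e'_+u_te'_-$, with relations
$$\sum_tu_tu_t^*=\theta_+e'_+,\qquad\sum_tu_t^*u_t=\theta_-e'_-.$$
Let $u^\epsilon(w)$ be the alternating product starting at $e'_\epsilon$, extended linearly to tensors. By (B.1), $h(u^\epsilon(w))=\theta_{-\epsilon}T^\epsilon(w)$ defines a tracial functional.

This functional is positive. By the relations, each element is a sum of terms $u^\epsilon(\xi)$ with $\xi\in\operatorname{ran}\Pi_n$. If also $\eta\in\operatorname{ran}\Pi_m$, then $\xi\otimes\bar\eta$ is orthogonal to every $\mathbf 1_\pi$, except for the fully nested pairing when $m=n$. Hence
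$$h\big(u^\epsilon(\xi)u^\epsilon(\eta)^*\big)=1_{m=n}\,c_n\langle\xi,\eta\rangle.$$
Summing over an orthonormal basis and iterating (B.4) gives
$$c_n\operatorname{rank}\Pi_n=\theta_{-\epsilon}\prod_{j\le n}\frac{g_j^\epsilon}{[j]}>0.$$
We pass to the GNS representation of $h$, in which the relations make the $u_t$ bounded.

Set $G=\sum_tx_t\otimes u_t$ and $G_n=\sum_{|w|=n}W_+(w)\otimes u^+(w)$. By (2.2), multiplying $G_n$ on the right by $G$ for even $n$, or by $G^*$ for odd $n$, gives $G_{n+1}+G_{n-1}$. Thus $G_{2m}=U_{2m}(|G^*|)$, where $\sum_nU_n(z)s^n=(1-zs+s^2)^{-1}$.

Since $(\tau\otimes h)(G_{2m})=1_{m=0}$, the element $|G^*|$ has the quarter-circle law on $[0,2]$ in the corner $e_+\otimes e'_+$. For $0<r<1$,
$$\sum_{m\ge0}(-r)^mW_+(T^+_{2m})=\theta_+(\mathrm{id}\otimes h)\left(\frac{1-r}{(1-r)^2+rGG^*}\right)\ge0,$$
with the inverse taken in that corner. Letting $r\uparrow1$ gives $P_+\ge0$. The same argument gives $P_-\ge0$.

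### C.3 The integrals

The first two moments follow from (2.4), orthogonality and Lemma 2.2. Since $\sum_tx_t^*x_t=\sum_tW_-(tt)+N\theta_+e_-$, we have $\tau(P_-\sum_tx_t^*x_t)=N-\gamma^{-1}$. Equation (2.5) then gives the inverse moment.

For (2.6), let $G'=\sum_ty_t\otimes u_t$. By (2.5), $\sum y_ty_t^*=\theta_-e_+$ and $\sum y_t^*y_t=\theta_+e_-$. The tensors $\theta_-\tau(y_{t_1}y_{t_2}^*\cdots y_{t_{2m}}^*)$ therefore obey the same contraction rule as $T^-_{2m}$, and have the same projection on $\mathrm{NC}_{2m}$. Consequently
$$(\tau\otimes h)\big((G'G'^*)^m\big)=\langle T_{2m}^-,T^+_{2m}\rangle=\int x^{2m}d\rho_{+-}.$$

The projections $e_+\otimes e'_+$ and $e_-\otimes e'_-$ both have trace one, and the polar part of $G$ identifies them. Apply multiplicativity of the determinant of Fuglede & Kadison (1952) to
$$G'=\Delta^{-1/2}(P_+^{1/2}\otimes e'_+)\,G\,(P_-^{1/2}\otimes e'_-).$$
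The quarter-circle integral of $\log x^2$ is $-1$, so (2.6) follows. ∎

## D Products of Wick polynomials

**Lemma D.1.** *Let $a,b$ be real polynomials of degree at most $M$, where $1\le M\le d^{1/15}$. For large $p$,*
$$\mathbb E\|\mathcal W(a)\|_F^2\le Cd\|a\|_2^2,\qquad\mathbb E|\operatorname{tr}\mathcal W(a)-d\,\tau(a)|^2\le CM\|a\|_2^2,\tag{D.1}$$
$$\big(\mathbb E\|\mathcal W(a)\mathcal W(b)-\mathcal W(ab)\|_F^2\big)^{1/2}\le CM^{13}d^{-1/2}\|a\|_2\|b\|_2.\tag{D.2}$$

*Proof.* We use Wick's formulas for covariances and products; see Janson (1997, Chapter 3).

A *diagram* is a disjoint union of one path, possibly of length zero, and $r$ cycles, with alternating signs on the vertices. Suppose it has $n\le\sqrt d$ edges, and let $\zeta\in V_n$. Label the $+$ vertices by row indices, the $-$ vertices by column indices, and the edges by a word $w$. Each edge then specifies an entry of some $X_t$. Multiply the Wick product of these entries by $\zeta(w)$, and sum over all labels except those at the ends of the path. We claim that the resulting matrix $\mathbf F$ satisfies
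$$\mathbb E\|\mathbf F\|_F^2\le Cd\,n^r\|\zeta\|^2.\tag{D.3}$$

Attach an extra half-edge to each end of the path. The $v_\pm$ vertices of sign $\pm$ define a perfect matching $\mathsf m_\pm$ of $2v_\pm$ half-edges. A permutation $\sigma$ of the edges acts on half-edges, fixing the two extra ones. Wick's formula reads
$$\mathbb E\|\mathbf F\|_F^2=d^{-n}\sum_\sigma\langle\zeta,\sigma\zeta\rangle\,p^{\#(\mathsf m_+,\sigma\mathsf m_+)}q^{\#(\mathsf m_-,\sigma\mathsf m_-)},$$
where $\#$ counts the loops in the union of two matchings.

A permutation that preserves both matchings fixes the path, and is determined by the image of one edge from each cycle. Each pair $(\sigma\mathsf m_+,\sigma\mathsf m_-)$ thus occurs at most $n^r$ times. The sum of $p^{\#(\mathsf m_+,\mathsf m)}$ over all matchings $\mathsf m$ is
$$p(p+2)\cdots(p+2v_+-2)\le Cp^{v_+},$$
and likewise for $q$. Since $p^{v_+}q^{v_-}\le Cd^{n+1}$, (D.3) follows. Without the path, the same proof gives the bound without the factor $d$. Orthogonality of chaoses now yields (D.1).

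For (D.2), first take homogeneous $a,b$ with tensors $\xi,\eta$. The product $\mathcal W(a)\mathcal W(b)$ is represented by two paths meeting at a *junction*. It is a sum over partial matchings between the edges of the two factors.

Each matched pair contributes $1/d$, contracts two letters, and makes two identifications of vertices, one of each sign. Call these identifications *links*. A closed loop of links is a *face*, and contributes $p$ or $q$. What remains is a diagram whose tensor has norm at most $\|\xi\|\|\eta\|$. The matchings of the last $k$ edges of $a$ with the first $k$ edges of $b$, in nested order, give exactly $\mathcal W(ab)$.

Consider any other matching, with $k$ pairs. Call a face *thin* if it has two links and avoids the junction. A thin face lies between two pairs that are consecutive in both factors. Thin faces join the pairs into $j$ maximal strings. A string is determined by its first pair and its length, so there are at most $M^{3j}$ matchings with $j$ strings. Signs alternate along a string, so its pairs and thin faces together contribute at most $C/d$.

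The $k-j$ thin faces leave $2j$ links unused. Each cycle of the remaining diagram needs one of these links, so $r\le2j$. Let $f$ be the number of faces that are not thin. A face avoiding the junction alternates between the two factors, and so has at least four links unless it is thin. Hence
$$f\le1+\lfloor(2j-1)/4\rfloor.$$
A face through the junction cannot have exactly two links, because the two edges at any other vertex belong to the same factor. If $j=1$, a face with one link forces the nested matching, which is excluded. In all cases, therefore, $j-f\ge\max(1,j/3)$.

By (D.3), the other matchings contribute at most
$$C\sqrt d\,\|\xi\|\|\eta\|\sum_{j\ge1}(CM^4)^jd^{-\max(1,j/3)}\le CM^{12}d^{-1/2}\|\xi\|\|\eta\|.$$
Summing over homogeneous components costs a further factor $CM$. ∎

Write $\mathbf A\approx\mathbf B$ if, for every $\varepsilon>0$, $\|\mathbf A-\mathbf B\|_F\le d^{-1/2+\varepsilon}$ with probability tending to one. Choose $0<c_0<C_0$ such that the spectra of $P_\pm$, in their corners, lie in $[c_0,C_0]$. Put $\mathcal I=[c_0/3,3C_0]$. Note that $\|P_\pm-P_\pm^K\|\le Ce^{-cK}$, which is smaller than any power of $d$.

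**Lemma D.2.** *With probability tending to one, the spectra of $\mathbf P_\pm$ lie in $\mathcal I$. Let $f$, possibly depending on $p$, be bounded uniformly in $p$ in each $C^r(\mathcal I)$ norm. For $0<\varepsilon<1$, let $f_k$ be its Chebyshev partial sum on $\mathcal I$ of degree $k=\lfloor d^{\varepsilon/20}\rfloor$. With probability tending to one,*
$$\|f(\mathbf P_\pm)-\mathcal W(f_k(P_\pm^K))\|_F\le d^{-1/2+\varepsilon}.$$

*Proof.* Drop the sign. Approximate $\sqrt{x-c_0/2}$ on $[3c_0/4,3C_0/2]$ by a polynomial $s$ of degree $K$, with error $Ce^{-cK}$. Lemma D.1 gives
$$\mathbf P-\tfrac12c_0I\approx\mathcal W\big(s(P^K)^2\big)\approx\mathcal W\big(s(P^K)\big)^2\ge0.$$
The function $\sqrt{2C_0-x}$ gives the upper bound in the same way.

Let $\mathsf T_j$ be the Chebyshev polynomials of $\mathcal I$. By (D.2), the matrices $\mathcal W(\mathsf T_j(P^K))$, $j\le k$, satisfy the three-term recurrence of $\mathsf T_j(\mathbf P)$ up to errors $\mathbf E_j$ with
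$$\mathbb E\|\mathbf E_j\|_F\le C(kK)^{13}d^{-1/2}.$$
On the event just obtained, the recurrence propagates each error with a factor at most $k+1$. The accumulated error is therefore $O_P(k^{15}K^{13}d^{-1/2})$, uniformly in $j$. The Chebyshev coefficients of $f$ are absolutely summable, and $\sup_{\mathcal I}|f-f_k|$ is smaller than any power of $d$. ∎

## E Proof of Theorem 2.4

### E.1 A spectral gap

**Lemma E.1.** *There are $c_1,C_1>0$ such that, with probability tending to one,*
$$\max_t\|X_t\|\le C_1,\qquad\sum_t\|EX_tE'\|_F^2\ge c_1kl/d\tag{E.1}$$
*for all orthogonal projections $E,E'$ of ranks $k,l\ge1$ with $k/p+l/q\ge1$.*

*Proof.* The norm bound is standard. In the operator norm, the projections of rank $k$ have an $\eta$-net of size $(C/\eta)^{k(p-k)}$ (Szarek 1982). Our ranks satisfy
$$k(p-k)+l(q-l)\le(\gamma_p+\gamma_p^{-1})kl,\qquad\min(k,l)\le Ckl/d.$$
Moving to a pair of net points changes $EX_tE'$ by a matrix of norm at most $2C_1\eta$ and rank at most $2\min(k,l)$. So if the sum in (E.1) is below $\eta^2kl/d$, then at some net pair it is below $C\eta^2kl/d$.

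At a fixed pair, $d$ times the sum is $\chi^2_{Nkl}$, so this event has probability at most $(C\eta)^{Nkl}$. The union bound gives $(C\eta^{\Delta})^{kl}$. Take $\eta$ small and sum over $k,l$, using $kl\ge cd$. ∎

**Lemma E.2.** *Assume (E.1). Let $C_t=G_1X_tG_2$, where $\|G_i^{\pm1}\|\le R$. There is $c_2>0$, depending on $R$ but not on $p$, with the following properties.*

1. *For symmetric $\alpha,\beta$ with $\operatorname{tr}\alpha=\operatorname{tr}\beta$,*
$$\sum_t\|\alpha C_t+C_t\beta\|_F^2\ge c_2\|(\alpha,\beta)\|_F^2.\tag{E.2}$$
2. *Suppose that $\eta:=\|(\sum C_tC_t^\top-\theta_-I,\ \sum C_t^\top C_t-\theta_+I)\|_F<c_2$. On the same space of pairs, the function*
$$\mathcal F(\alpha,\beta)=\sum_t\operatorname{tr}(e^\alpha C_te^\beta C_t^\top)-\theta_-\operatorname{tr}\alpha-\theta_+\operatorname{tr}\beta$$
*has a unique minimizer, whose Frobenius norm is at most $\eta/c_2$.*

*Proof.* Work in eigenbases of $\alpha$ and $\beta$. The eigenvalues of $\alpha$ and $-\beta$ form a function of mean zero on $p+q$ vertices. The left side of (E.2) is its Dirichlet form for the bipartite weights $\sum_t(C_t)_{ij}^2$. The weighted degrees are bounded.

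Let $S=S_+\sqcup S_-$ be a nonempty proper set of vertices. Passing to the complement if necessary, assume $|S_+|/p\ge|S_-|/q$. Apply (E.1) to the images, under $G_1^\top$ and $G_2$, of the coordinate spaces of $S_+$ and $S_-^c$. The weight of the cut is at least
$$R^{-4}c_1|S_+||S_-^c|/d\ \ge\ c|S||S^c|/d\ \ge\ c'\min(|S|,|S^c|).$$
Cheeger's inequality bounds the gap below by $c'^2$ divided by twice the maximal degree. This proves (E.2).

For a unit pair $(\alpha,\beta)$, the second derivative of $\mathcal F(s\alpha,s\beta)$ is the left side of (E.2) with $C_t$ replaced by $e^{s\alpha/2}C_te^{s\beta/2}$. It is nonnegative for all $s$. After decreasing $c_2$, it is at least $c_2$ on $[0,1]$. The first derivative at zero is at least $-\eta$. Hence $\mathcal F$ increases along every ray beyond $\eta/c_2$, and a minimizer exists within this radius. The same argument centered at that minimizer, where $\eta=0$, proves uniqueness. ∎

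### E.2 Completion of the proof

We may take $\Sigma_1=I$ and $\Sigma_2=I$. The pair $(A,B)=(\hat\Sigma_1^{-1},\hat\Sigma_2^{-1})$ attains
$$\kappa(X)=\min_{A,B>0}\Big\{\frac1N\sum_t\operatorname{tr}(AX_tBX_t^\top)-\theta_-\log\det A-\theta_+\log\det B\Big\}.\tag{E.3}$$
By (2.5), repeated use of Lemma D.1, and the norm bounds in Lemma D.2,
$$\mathbf P_+\sum_tX_t\mathbf P_-X_t^\top\approx\Delta\theta_-I,\qquad\mathbf P_-\sum_tX_t^\top\mathbf P_+X_t\approx\Delta\theta_+I.$$
Apply Lemma E.2 to $C_t=\Delta^{-1/2}\mathbf P_+^{1/2}X_t\mathbf P_-^{1/2}$. The condition $\operatorname{tr}\alpha=\operatorname{tr}\beta$ only removes the invariance $(A,B)\mapsto(sA,B/s)$. With this normalization,
$$A=\sqrt{N/\Delta}\;\mathbf P_+^{1/2}e^\alpha\mathbf P_+^{1/2},\qquad B=\sqrt{N/\Delta}\;\mathbf P_-^{1/2}e^\beta\mathbf P_-^{1/2},\qquad\alpha,\beta\approx0.$$
By (D.1), $\operatorname{tr}\mathbf P_+-p$ and $\operatorname{tr}\mathbf P_--q$ are $O_P(\log d)$. Part 1 follows.

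Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, so $f(\hat R_+)\approx f(\mathbf P_+)$. Taking traces in Lemma D.2 and using (D.1) proves part 2.

For part 3, choose $f$ equal to zero within $\varepsilon/2$ of the support and to one beyond $\varepsilon$, with uniformly bounded derivatives. Then $\|f_k(P_+^K)\|$ is smaller than any power of $d$. Lemma D.2 and (D.1) give $\|f(\hat R_+)\|_F\to0$ in probability, which excludes outliers.

Finally, $F_{\gamma_p}\to F_\gamma$, because (2.1) and (2.2) are continuous in $\gamma$ and (2.4) converges locally uniformly. ∎

## F Proof of Theorem 2.5

### F.1 Localization and the gradient

Let $\mathcal G$ be the set of tuples $X$ for which (E.1) holds, $\mathbf P_\pm$ have spectra in $\mathcal I$, and the tuple $(C_t)$ of Section E.2 has $\eta\le d^{-1/4}$. Its probability tends to one.

Suppose $X$ is within a small fixed Frobenius distance $r_0$ of some $X^0\in\mathcal G$. Then (E.1) holds at $X$ with adjusted constants, since $kl/d\ge c$. Lemma E.2 applies to $X$ scaled by $\mathbf P_\pm(X^0)$, with $\eta\le Cr_0+o(1)$. On this neighborhood of $\mathcal G$, the minimizer $(A,B)$ is thus unique up to scale and is bounded above and below. It is smooth by (E.2) and the implicit function theorem.

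Let $\chi$ be a Lipschitz function of the distance to $\mathcal G$, equal to one below $r_0/3$ and to zero above $2r_0/3$. By Gaussian concentration, the distance exceeds $r_0/4$ with probability at most $e^{-cd}$.

Let $g=\operatorname{tr}f(\hat R_+)$, and now put $C_t=N^{-1/2}A^{1/2}X_tB^{1/2}$. The likelihood equations say that $\sum C_tC_t^\top=\theta_-I$ and $\sum C_t^\top C_t=\theta_+I$. For a variation $\dot X$, write
$$\dot A=A^{1/2}\alpha A^{1/2},\qquad\dot B=B^{1/2}\beta B^{1/2},\qquad H_t=N^{-1/2}A^{1/2}\dot X_tB^{1/2}.$$
Differentiation gives
$$\begin{aligned}\theta_-\alpha+\sum_tC_t\beta C_t^\top&=-\sum_t(H_tC_t^\top+C_tH_t^\top),\\ \theta_+\beta+\sum_tC_t^\top\alpha C_t&=-\sum_t(H_t^\top C_t+C_t^\top H_t).\end{aligned}\tag{F.1}$$
Also $\dot g=\operatorname{tr}(\boldsymbol\phi\alpha)$, where
$$\boldsymbol\phi=\hat R_+f'(\hat R_+)-p^{-1}\operatorname{tr}\{\hat R_+f'(\hat R_+)\}\hat R_+$$
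is traceless.

Define $\Psi(\mathbf a)=\sum_{s,t}C_sC_t^\top\mathbf aC_tC_s^\top$ and $\mathbf b=-\theta_-\sum_tC_t^\top\mathbf aC_t$. For traceless symmetric $\mathbf a$, the left side of (E.2) at $(\mathbf a,\mathbf b)$ equals $\theta_-\langle\mathbf a,(1-\Psi)\mathbf a\rangle$. So $0\le\Psi\le1-c$ on this invariant subspace.

With $\mathbf a=\theta_+\sum_k\Psi^k(\boldsymbol\phi)$, the self-adjoint operator on the left of (F.1) sends $(\mathbf a,\mathbf b)$ to $(\boldsymbol\phi,0)$. Therefore
$$\nabla_tg=-2N^{-1/2}A^{1/2}(\mathbf aC_t+C_t\mathbf b)B^{1/2},\qquad\|\nabla g\|_F^2\le Cd,\tag{F.2}$$
where $\nabla_t$ is the gradient in $X_t$.

### F.2 The Gaussian limit

For $a\in L^2(\tau)$, now at the limiting $\gamma$, write $\mathbf M\sim a$ if for each $\eta>0$ there is a polynomial $b$ with
$$\|a-b\|_2\le\eta,\qquad\mathbb P\big(\|\mathbf M-\mathcal W(b)\|_F>\eta\sqrt d\big)\to0.$$
By Lemma D.1, this implies $d^{-1}\|\mathbf M\|_F^2\to\|a\|_2^2$ and $d^{-1}\operatorname{tr}\mathbf M\to\tau(a)$ in probability.

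By (D.2) and induction on the degree, $\mathcal W(b)$ is within $o_P(1)$ of an ordinary polynomial in the $X_t$ and $X_t^\top$. It is therefore bounded in operator norm with probability tending to one. Approximating one factor at a time shows that $\sim$ respects products of bounded matrices with bounded limits. By polynomial approximation, it also respects continuous functions of such symmetric matrices.

Theorem 2.4 gives $\hat R_\pm\sim P_\pm$. Hence $C_t\sim y_t$ and $\Psi^k(\boldsymbol\phi)\sim\psi^k(\phi_f)$. In particular, $\|\psi^k(\phi_f)\|_2\le(1-c)^k\|\phi_f\|_2$. Truncating the geometric series in (F.2), we conclude that $\nabla_tg\sim\xi_t(f)$.

Let $\tilde g=\chi g$, extended by zero. Since $|g|\le Cd$, the derivative of $\chi$ makes an exponentially small contribution to $\mathbb E\|\nabla\tilde g\|_F^2$. Together with (F.2), this shows that for each $\eta>0$ there are polynomials $b_t$ with
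$$\|\xi_t(f)-b_t\|_2\le\eta,\qquad\limsup_p d^{-1}\mathbb E\|\nabla_t\tilde g-\mathcal W(b_t)\|_F^2\le\eta^2.\tag{F.3}$$

Let $\mathsf N$ multiply the $n$-th Wiener chaos by $n$. Gaussian integration by parts (Nourdin & Peccati 2009) gives, for smooth Lipschitz $\varphi$,
$$\mathbb E[(\tilde g-\mathbb E\tilde g)\varphi(\tilde g)]=\mathbb E[\varphi'(\tilde g)\Gamma],\qquad\Gamma=\frac1d\sum_t\langle\nabla_t\tilde g,(1+\mathsf N)^{-1}\nabla_t\tilde g\rangle.$$
The operator $(1+\mathsf N)^{-1}$ is an $L^2$ contraction, and $\mathcal W$ sends degree $n$ to chaos $n$. By (F.3) and Lemma D.1, $\Gamma$ converges in $L^1$ to
$$\sigma^2=\sum_{t,n}\frac{\|\xi_{t,n}(f)\|_2^2}{n+1}.\tag{F.4}$$

The characteristic function $\varphi_p$ of $\tilde g-\mathbb E\tilde g$ thus satisfies $\varphi_p'(s)=-s\sigma^2\varphi_p(s)+o(1)$, locally uniformly. Hence $g-\mathbb E\tilde g\xrightarrow{d}\mathcal N(0,\sigma^2)$, and the median of $g$ is $\mathbb E\tilde g+o(1)$. Joint convergence follows from linearity in $f$. ∎

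## G Proof of the results in Section 3

### G.1 Proof of Theorem 3.1

Take $\Sigma_1=I$ and $\Sigma_2=I$. By (E.3), the envelope theorem and Theorems 2.3 and 2.4,
$$\nabla_t\kappa=\frac2NAX_tB\sim\frac2\Delta P_+x_tP_-=2\Xi_t.$$
Section F.2 applies to $\kappa$ without change. By (F.4), (B.1) and Lemma 2.2, $\kappa$ is asymptotically normal after centering, with variance
$$\sum_{m\ge1}\frac{4\theta_-^2\|T_{2m}^+\|^2}{2m}=2\gamma\sum_{m\ge1}\frac{\|T^-_{2m}\|^2}{m}=-2\gamma\int\log(1-x^2)\,d\rho_{--}.$$

Stack the $Z_t$ into an $Np\times q$ matrix, with polar decomposition $O(Np\tilde\Sigma_2)^{1/2}$. The Haar frame $O$ is independent of $\tilde\Sigma_2$. By invariance, $L$ is a function of $O$. Thus the two random terms in
$$\kappa=d+\theta_+\log\det\tilde\Sigma_2-L$$
are independent.

Put $y_p=q/(Np)$, which tends to $y=(N\gamma)^{-1}<1$. By Bai & Silverstein (2004),
$$\log\det\tilde\Sigma_2+q\{1+(y_p^{-1}-1)\log(1-y_p)\}\tag{G.1}$$
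has a normal limit with finite mean and variance $-2\log(1-y)$. Dividing characteristic functions gives the normal limit of $L$, with variance $v$. Since $(J_{--})_{01}^2=y$, we obtain (3.1), all of whose terms are positive.

Finally,
$$L=\theta_+\log\det\tilde\Sigma_2+d\log\hat s+\theta_-\log\det\hat R_++\theta_+\log\det\hat R_-.$$
Theorem 2.4, (2.6) and (G.1) give $L=d\,\ell(\gamma_p)+O_P(p^\varepsilon)$. The same expansion therefore holds for $m_p$. ∎

### G.2 Proof of Theorem 3.2

With $O$ as above, let $\mathbf M=O^\top(I_N\otimes H)O$. Equivariance gives the exact identity
$$L(Y)-L(Z)=\theta_+\log\det(I+\mathbf M)-\theta_-\log\det(I+H).$$
Here $\log\det(I+H)\to-h_0^2/2$, and
$$\log\det(I+\mathbf M)=\operatorname{tr}\mathbf M-\tfrac12\operatorname{tr}\mathbf M^2+o(1).$$
Both traces are Lipschitz functions of $O$ with bounded constants, so their variances are $O(1/p)$. Since $\operatorname{tr}H=0$, we have $\mathbb E\operatorname{tr}\mathbf M=0$. Diagonalizing $H$ gives
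$$\mathbb E\operatorname{tr}\mathbf M^2=N\|H\|_F^2\,\big\{\mathbb E(OO^\top)_{11}^2-\mathbb E(OO^\top)_{12}^2\big\}\to Nh_0^2y^2.$$
Thus $L(Y)-L(Z)\to h_0^2(1-y)/(2\sqrt\gamma)$ in probability. Theorem 3.1 completes the proof. ∎
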